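# Square Dynamics Remove the Cost of Exploration from Behavioral Cloning from Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral cloning from observation (BCO) uses an inverse dynamics model to imitate demonstrations that carry no action labels. Robertson and Walter proposed training this model concurrently, on the learner's own rollouts. Their sample complexity bound has no term for searching the action space, although that space may be continuous and high-dimensional. We ask when such a bound can hold. We prove that one holds when the dynamics are *square*: the action determines an observed effect of the same dimension, through a map with a Lipschitz inverse. Given a class $\mathcal M$ of inverse models and enough unlabeled demonstrations, $O(\log|\mathcal M|/\epsilon^2)$ episodes suffice to match the expert's trajectory distribution to Hellinger distance $\epsilon$. This rate is optimal, and its constant is independent of the action dimension, the horizon, the Lipschitz constant and the initial policy. The algorithm adds a probing step based on the Borsuk–Ulam theorem. Without that step, concurrent training can need exponentially many episodes. With just one extra output dimension, every algorithm can need exponentially many, even for linear inverse models and a good initial policy.

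## 1 Introduction

A robot that sees an expert's actions can learn to imitate by supervised learning. A robot that sees only the expert's motion must also find out which actions produce that motion. Behavioral cloning from observation (BCO) does this with an inverse dynamics model, which maps an observed transition to an action [2].

The model has to be accurate on the expert's transitions, but it is trained on the robot's. Robertson and Walter [1] address this with BCO\*, which alternates between executing the cloned policy and refitting the inverse model. They bound its sample complexity in terms of the complexity of the inverse model, the error of the initial policy and a recoverability constant. Their argument treats the expert-like part of a rollout as a sample from the expert's distribution. The size of the action space never appears.

Other guarantees for this problem pay for exploration, through the number of actions or an eluder dimension. This raises a question: *when does the existence of an inverse dynamics model make it unnecessary to search the action space?*

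In the first part of this paper, we show that no search is needed when the action and its effect have the same dimension. The reason is topological. A continuous model of the dynamics either predicts that some action has the desired effect, or predicts that two distant actions have nearly the same effect. The second prediction must be wrong, because the true dynamics are invertible. In both cases the robot can act so that any failure to imitate is matched by a prediction error on its own data. Imitation therefore reduces to online regression.

In the second part, we show that two natural simplifications fail. Following the labels of the candidate inverse models, even with Gaussian exploration, can take exponentially many episodes in the action dimension. So can every algorithm, once the effect has one more coordinate than the action.

## 2 Related Work

The closest work after [1] is that of Leibovich et al. [3], who study repeated refitting of an inverse model for a bijection of $\mathbb R^d$. For linear regression, they show that the mean output approaches a neighborhood of the mean target when the map is close to linear. In one dimension, their condition is that the largest and smallest slopes differ by a factor of less than two. Our algorithm is different. It allows any such ratio, general model classes and noise, and it has a finite-sample guarantee for whole trajectories. Morin et al. [9] study the sample efficiency of inverse models when labeled demonstrations are available.

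Among general methods, the bound for FAIL grows with the number of actions [4]. MobILE handles continuous actions through an information gain or eluder dimension, and its authors prove that dependence on the number of actions is unavoidable in general [5]. Li, Zhou and Zhang [6] obtain horizon-free bounds for model-based adversarial imitation. Their worst-case interaction cost contains $d_E\log|\mathcal P|/\epsilon^2$, where $d_E$ is the eluder dimension of the model class $\mathcal P$. Muehlebach, He and Jordan [7] obtain logarithmic dependence on the number of nonlinear models under persistence of excitation, with a factor of the action dimension.

These results cover systems that ours does not. For square systems we remove their exploration factors, and Section 5.1 shows that the eluder dimension can be exponential there. The resulting rate has the same form as that of log-loss behavioral cloning with action labels [8].

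Several of our tools are borrowed. Reducing decisions to online regression follows Foster and Rakhlin [10] and Foster et al. [11]. The identity between tracking error and prediction error under an exactly inverted model is classical in adaptive control [12]. Lemma 4.3 is a quantitative form of the textbook derivation of invariance of domain from Borsuk's theorem [13, §4]. We also use tempered posteriors [14] and a continuous version of the majority-ball median [15]. Our exponential lower bounds hide information in a spherical cap, as in nonlinear bandits [16]. To our knowledge, the use of Borsuk's theorem as an exploration rule and the resulting separation between $d$ and $d+1$ outputs are new.

## 3 Preliminaries

### 3.1 Notation

An episode has $T$ steps and starts from a fixed distribution on a standard Borel state space. The state may include the time, and all maps are measurable. An action $a_t\in\mathbb R^d$ produces an *effect* $v_t\in\mathbb R^p$, which drives the next state:

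$$v_t=f^*(s_t,a_t)+\sigma\xi_t,\qquad s_{t+1}\sim\Psi(\cdot\mid s_t,v_t).$$

The $\xi_t$ are independent standard Gaussian vectors and $\sigma>0$ is known. Both $f^*$ and $\Psi$ are unknown. The effect $v_t$ is recorded in $s_{t+1}$, so it is visible in demonstrations. For a manipulator, $a_t$ could be the motor commands and $v_t$ the next joint velocities.

An inverse dynamics model satisfies $M^*(s,f^*(s,a))=a$. The expert $\pi^*$ is a Markov policy, possibly stochastic. The learner has $n$ independent state trajectories of the expert, and it may run $K$ episodes of its own.

We write $P_\pi$ for the law of the state trajectory under $\pi$, and $|\cdot|$ for the Euclidean norm. The Hellinger distance is defined by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is a metric, its square is convex, and

$$h^2\le \mathrm{TV}\le\sqrt2\,h,\qquad h^2\le\tfrac12\mathrm{KL}.$$

Thus $h(P_\pi,P_{\pi^*})\le\epsilon$ implies that every $[0,1]$-valued cost of the state trajectory is matched in expectation to within $\sqrt2\,\epsilon$.

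A *target model* $\Gamma$ assigns to each state a distribution on $\mathbb R^p$. Let $Q_\Gamma$ be the law of the state trajectory when $v_t=y_t+\sigma\xi_t$ with $y_t\sim\Gamma(s_t)$. If $\Gamma^*(s)$ is the law of $f^*(s,a)$ for $a\sim\pi^*(s)$, then $Q_{\Gamma^*}=P_{\pi^*}$.

### 3.2 The Off-Target Problem

Suppose the robot wants effect $y$, tries an action and obtains $y'$. It has learned the inverse model at $y'$, but it needed the inverse model at $y$. Further attempts may keep missing $y$, however well the model fits the data. Our remedy rests on the following form of the Borsuk–Ulam theorem [13, §4].

**Theorem 3.1 (Borsuk).** *Let $B\subset\mathbb R^d$ be a closed ball centered at the origin. If $\Phi:B\to\mathbb R^d$ is continuous and $\Phi(-z)=-\Phi(z)$ on the boundary of $B$, then $\Phi$ has a zero.*

## 4 Theoretical Analysis

### 4.1 Assumptions

We make two assumptions. Neither involves recoverability, noisy experts or labeled demonstrations.

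#### 4.1.1 Squareness

**Assumption 4.1.** We have $p=d$, and $M^*(s,\cdot)$ is an $L$-Lipschitz homeomorphism of $\mathbb R^d$ for every $s$. The bound $L$ is known.

In particular, $f=f^*(s,\cdot)$ satisfies

$$|a-a'|\le L\,|f(a)-f(a')|.\tag{1}$$

The dynamics need not be differentiable, monotone or affine in the action.

#### 4.1.2 Learnability

**Assumption 4.2.** We are given finite classes $\Pi\ni\pi^*$ and $\mathcal M\ni M^*$.

We discard the members of $\mathcal M$ that are not homeomorphisms at every state. Each remaining $M$ has a continuous forward map $f_M(s,\cdot)=M(s,\cdot)^{-1}$.

### 4.2 On-Policy Bound

We first fix a state. Let $g$ be any continuous predictor of the effect, $y$ a target, and $a_0$ a default action.

**Lemma 4.3 (root or collision).** *Let $B$ be the closed ball of radius $R>0$ about $a_0\in\mathbb R^d$, and let $g:B\to\mathbb R^d$ be continuous. At least one of the following holds:*

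1. *$g(a)=y$ for some $a\in B$;*
2. *there are $x,x'\in B$ with $|x-x'|=R$ and $|g(x)-g(x')|\le|g(a_0)-y|$.*

*Proof.* Translate so that $a_0=0$ and $y=0$. We define $\Phi$ on the ball of radius $2R$. For $|z|\le R$, put $\Phi(z)=g(z)$. For $z=(1+2\lambda)u$ with $|u|=R$ and $0\le\lambda\le\frac12$, put

$$\Phi(z)=g((1-\lambda)u)-g(-\lambda u)+(1-2\lambda)g(0).$$

The definitions agree at $\lambda=0$. At $\lambda=\frac12$, the value $g(u/2)-g(-u/2)$ is odd in $u$. By Theorem 3.1, $\Phi$ has a zero. A zero in the inner ball gives the first alternative. A zero in the outer shell gives the second, with $x=(1-\lambda)u$ and $x'=-\lambda u$. ∎

**Definition 4.4.** Given $b\ge0$, set $\rho=\max\{|g(a_0)-y|,b\}$, and let $B$ be the closed ball of radius $R=3L\rho$ about $a_0$. The rule $\mathrm{Act}(g,y,a_0,b)$ does one of two things.

- **Invert.** Find $a\in B$ with $g(a)=y$, and play it.
- **Probe.** Find $x,x'\in B$ with $|x-x'|=R$ and $|g(x)-g(x')|\le\rho$. Play each of $a_0,x,x'$ with probability $\frac13$.

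Lemma 4.3 shows that one option is always available. If $\rho=0$, we invert with $a=a_0$. The solution sets are compact and defined by conditions continuous in the actions, so the choices can be made measurably.

**Theorem 4.5.** *Let $f$ satisfy (1) on $B$, put $e(a)=|f(a)-g(a)|$, and draw $a$ from $\mathrm{Act}(g,y,a_0,b)$.*

1. *If the rule inverts, then $|f(a)-y|=e(a)$. If it probes, then $e(a)\ge b$ with probability at least $\frac13$.*
2. *If $f$ is also $\Lambda$-Lipschitz and $\kappa=L\Lambda\ge1$, then*
$$\mathbb E|f(a)-y|^2\le27\kappa^2\,\mathbb E\,e(a)^2.$$

*Proof.* Both claims are immediate when the rule inverts. When it probes, (1) gives $|f(x)-f(x')|\ge3\rho$. Hence

$$e(x)+e(x')\ge2\rho,$$

which proves the first claim. For the second, every $a\in B$ satisfies

$$|f(a)-y|\le\Lambda R+e(a_0)+\rho\le e(a_0)+4\kappa\rho\le e(a_0)+2\kappa e(x)+2\kappa e(x').$$

By Cauchy–Schwarz, the square of the right side is at most $(1+8\kappa^2)\cdot3\,\mathbb E\,e(a)^2$. ∎

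Summing the second claim gives a reduction to regression. For any adaptive sequence of states, targets and predictors $g_t$ continuous in the action,

$$\mathbb E\sum_t|f^*(s_t,a_t)-y_t|^2\le27\kappa^2\;\mathbb E\sum_t|f^*(s_t,a_t)-g_t(s_t,a_t)|^2.\tag{2}$$

This uses neither Gaussian noise nor a finite class, and the predictors need not be invertible. The factor $\kappa^2$ is sharp.

**Theorem 4.6.** *Let $\kappa\ge12$ and $d\ge1+\kappa^2/9$. There are a continuous predictor $g$, a target $y$ and homeomorphisms $f_1,\dots,f_{d-1}$ of $\mathbb R^d$, with common Lipschitz bounds satisfying $L\Lambda=\kappa$, such that the following holds. If an action distribution with finite second moment satisfies*
$$\mathbb E|f_j(a)-y|^2\le C\,\mathbb E|f_j(a)-g(a)|^2\quad\text{for all }j,$$
*then $C\ge\kappa^2/108$.*

This theorem and the remaining ones are proved in the appendix.

### 4.3 BCO with Probes

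For matching trajectory distributions, even the factor $\kappa^2$ disappears. To show this we need a predictor that is continuous and that a minority of wrong models cannot move far.

**Lemma 4.7.** *For each probability vector $w$ on $\mathcal M$, there is a continuous map $\mathrm{med}_w$ sending points $(z_M)_{M\in\mathcal M}$ of $\mathbb R^d$ to a point $m$ of their convex hull, such that*
$$w\{M:|z_M-z|\ge|m-z|/5\}\ge\tfrac12\qquad\text{for every }z\in\mathbb R^d.$$

For $\pi\in\Pi$ and $M\in\mathcal M$, let $\Gamma_{\pi,M}(s)$ be the law of $f_M(s,a)$ with $a\sim\pi(s)$. Let $\pi_0$ be any deterministic initial policy, such as $\pi_0\equiv0$.

> **Algorithm 1: BCO-P**
>
> 1. Choose $\Gamma\in\{\Gamma_{\pi,M}\}$ to maximize the product, over all demonstrated steps, of the density of $v_t$ given $s_t$.
> 2. Let $w_1$ be uniform on $\mathcal M$.
> 3. For $k=1,2,\dots$:
>    - Set $g_k(s,a)=\mathrm{med}_{w_k}\big((f_M(s,a))_M\big)$.
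>    - Let $\pi_k$ be the policy that draws $y\sim\Gamma(s)$ and then $a\sim\mathrm{Act}(g_k(s,\cdot),y,\pi_0(s),\sigma)$.
>    - Run $\pi_k$ for one episode.
>    - Set $w_{k+1}(M)\propto w_k(M)\exp\big(-\frac1{4\sigma^2}\sum_{t=1}^T|v_t-f_M(s_t,a_t)|^2\big)$.

Each $\pi_k$ is a Markov policy. After $K$ episodes, the output $\bar\pi_K$ picks one of $\pi_1,\dots,\pi_K$ uniformly and follows it for the whole episode.

#### 4.3.1 Convergence to the Expert

Our main result bounds the total error over an infinite run.

**Theorem 4.8.** *Suppose Assumptions 4.1 and 4.2 hold. For any initial policy and any fixed target model $\Gamma$, with probability at least $1-\delta$,*

$$\sum_{k=1}^\infty h^2(P_{\pi_k},Q_\Gamma)\le12000\log\frac{|\mathcal M|}\delta.\tag{3}$$

*The expected number of episodes containing a probe is at most $3600\log|\mathcal M|$. With $\Gamma$ fitted as in line 1, with probability at least $1-2\delta$, for all $K\ge1$,*

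$$h^2(P_{\bar\pi_K},P_{\pi^*})\le\frac{24000\log(|\mathcal M|/\delta)}K+\frac{2\log(|\Pi||\mathcal M|/\delta)}n.\tag{4}$$

We have not optimized the constants. The quantities $d$, $T$, $L$ and $\sigma$ can affect the bound only through the sizes of the classes.

The initial policy does control the size of the actions. Suppose $|f_M(s,\pi_0(s))-y|\le r_0$ for all models, states and sampled targets. Then every action lies within $3L\max\{r_0,\sigma\}$ of $\pi_0(s)$, and the proof uses (1) only on that ball.

The interaction bound also tolerates approximation, so it extends to infinite classes by covering.

**Corollary 4.9.** *Let $p=d$, but allow $f^*$ to be arbitrary. Suppose some $M^\circ\in\mathcal M$ is $L$-Lipschitz in the effect and $|f_{M^\circ}-f^*|\le\omega$ wherever the algorithm can act. For any fixed $\Gamma$ and a universal constant $C$,*

$$\mathbb E\,h^2(P_{\bar\pi_K},Q_\Gamma)\le C\left(\frac{\log|\mathcal M|}K+\frac{T\omega^2}{\sigma^2}\right).$$

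### 4.4 BCO-P vs. Supervised Learning

The term $\log|\mathcal M|/K$ is needed even when all actions are equally informative, so that the task is ordinary regression.

**Theorem 4.10.** *For all $N,K\ge1$, there is a family of square problems with $d=T=L=1$ and $|\mathcal M|=|\Pi|=2^N$ with the following property. Any learner with $K$ episodes and unlimited unlabeled demonstrations has, on some member,*
$$\mathbb E\,h^2(P_{\hat\pi},P_{\pi^*})\ge\tfrac18\big(1-e^{-N/(8K)}\big).$$

For small $\epsilon$, the worst-case interaction cost of square problems is therefore $\Theta(\log|\mathcal M|/\epsilon^2)$.

## 5 Examples

We now examine two constructed environments, both with $T=1$. The first shows why the action rule of BCO\* has to change. The second shows why we assumed squareness.

### 5.1 Hidden Tube

Let $\Theta_m=\{\pm m^{-1/2}\}^m$. For $\theta\in\Theta_{d-1}$, let $u=(1,\theta)/\sqrt2$, and decompose $v=v_uu+v_\perp$ with $v_\perp\perp u$. Writing $x_\pm=\max\{\pm x,0\}$, define

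$$M_u(v)=v+\phi_u(v)\,u,\qquad\phi_u(v)=\Big(1-8|v_\perp|-8(v_u)_--\tfrac12(v_u)_+\Big)_+.$$

There is one initial state. The expert plays $M_u(0)=u$, so its mean effect is $0$ for every $u$.

Call a learner *label-following* if each action has the form $\bar a+\lambda\zeta$. Here $\zeta$ is a fresh standard Gaussian vector, and $\bar a$ and $\lambda\ge0$ are chosen from the history. The point $\bar a$ must lie within $\frac15$ of the convex hull of the labels $\{M(0):M\in\mathcal M\}$.

This covers BCO\* with an inverse model fitted in $\mathcal M$, provided that label noise and cloning error total at most $\frac15$. It also covers posterior sampling and ensemble averaging, with any schedule of isotropic Gaussian exploration.

**Theorem 5.1.** *For $d\ge2$, these $2^{d-1}$ models are square, with $L\le13$ and $\Lambda\le17$. For every label-following learner, there is a true model under which*
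$$\Pr\big(|f^*(a)|<\tfrac14\text{ for one of the first }K\text{ actions}\big)\le2Ke^{-(d-1)/50}.$$
*The class also contains $\lfloor e^{(d-1)/100}\rfloor$ models $M_{u_i}$ whose forward maps satisfy $f_{u_i}(u_i)=0$ and $f_{u_j}(u_i)=u_i$ for $j\ne i$.*

Each action $u_i$ separates one of these models from the others, which all agree there. The eluder dimension is therefore exponential in $d$. Theorem 4.8 nevertheless gives error $\epsilon$ after $O(d/\epsilon^2)$ episodes.

### 5.2 Hidden Cone

Now let $p=d+1$. For $\theta\in\Theta_d$, define

$$\psi_\theta(a)=(2\langle a,\theta\rangle-|a|)_+,\qquad f_\theta(a)=\big(a-\psi_\theta(a)\theta,\ \psi_\theta(a)\big).$$

This map is $6$-Lipschitz. It has the *linear* inverse model $M_\theta(v,v')=v+v'\theta$, of operator norm $\sqrt2$.

Take $N$ equally likely initial states, each with its own $\theta_s$. The expert plays $r\theta_s$, whose mean effect is $(0,r)$. Thus $|\mathcal M|=|\Pi|=2^{Nd}$. Given $\epsilon_0\in(0,1)$, choose $r>0$ so that $\mathcal N(0,\sigma^2)$ and $\mathcal N(r,\sigma^2)$ are at total variation distance $\epsilon_0$. The initial policy $\pi_0\equiv0$ then has total variation error exactly $\epsilon_0$.

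**Theorem 5.2.** *Any learner with $K$ episodes, unlimited unlabeled demonstrations and $n_0\le N$ labeled demonstrations has, on some member of this family,*
$$\mathbb E\,\mathrm{TV}(P_{\hat\pi},P_{\pi^*})\ge\Big(1-\frac{n_0}N\Big)\Big(\epsilon_0-(K+1)e^{-d/8}\Big).$$

For example, if $n_0\le N/4$, then halving the initial error requires $K+1\ge\epsilon_0e^{d/8}/3$.

### 5.3 Results

The table gives worst-case numbers of episodes. The two exponential bounds are for a fixed small error, with constant Lipschitz bounds and $\log|\mathcal M|=O(d)$.

| Effect dimension | Learner | Episodes |
|---|---|---|
| $d$ | BCO-P | $\Theta(\log\lvert\mathcal M\rvert/\epsilon^2)$ |
| $d$ | Label-following | $e^{\Omega(d)}$ |
| $d+1$ | Any | $e^{\Omega(d)}$ |

## 6 Discussion

A simple inverse model and a good initial policy are not enough for efficient self-improvement, as the hidden cone shows. For square dynamics, however, the optimism of [1] is justified. Once probes are added, concurrent training attains the supervised rate from any initial policy and without labels.

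The guarantee is statistical. If the predictor is affine in the action, a singular value decomposition implements Definition 4.4: invert when the least singular value is at least $1/(3L)$, and otherwise probe along its singular vector. This makes the reduction (2) efficient for such predictors. We have no efficient implementation for general predictors, including the median in Algorithm 1.

Theorem 4.8 also uses Gaussian noise and requires that the $d$ coordinates of the effect be known. We do not claim that the locomotion benchmarks of [1] meet these conditions. Finding further assumptions under which systems with extra outputs become easy is a natural next step.

## References

[1] Z. W. Robertson and M. R. Walter. Concurrent training improves the performance of behavioral cloning from observation. arXiv:2008.01205, 2020.

[2] F. Torabi, G. Warnell and P. Stone. Behavioral cloning from observation. IJCAI, 2018.

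[3] G. Leibovich, G. Jacob, O. Avner, G. Novik and A. Tamar. Learning control by iterative inversion. ICML, 2023.

[4] W. Sun, A. Vemula, B. Boots and J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.

[5] R. Kidambi, J. D. Chang and W. Sun. MobILE: Model-based imitation learning from observation alone. NeurIPS, 2021.

[6] S. Li, D. Zhou and W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.

[7] M. Muehlebach, Z. He and M. I. Jordan. The sample complexity of online reinforcement learning: A multi-model perspective. arXiv:2501.15910, 2025.

[8] D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[9] S. Morin, M. Byeon, A. Jolicoeur-Martineau and S. Lachapelle. On the sample efficiency of inverse dynamics models for semi-supervised imitation learning. arXiv:2602.02762, 2026.

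[10] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[11] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[12] G. C. Goodwin, P. J. Ramadge and P. E. Caines. Discrete-time multivariable adaptive control. IEEE Transactions on Automatic Control, 1980.

[13] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[14] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

[15] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[16] K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. NeurIPS, 2021.

[17] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

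## 7 Appendix

### 7.1 Proofs

**Proof of Theorem 4.6.** Put $\eta=3/\kappa\le\frac14$ and $y=0$. Write $a=(\alpha,z)\in\mathbb R\times\mathbb R^{d-1}$, let $\mathbf e_j$ be the $j$th basis vector of $\mathbb R^{d-1}$, and define

$$g(a)=(1+|\alpha|,\ z),\qquad f_j(a)=\big(1+|\alpha|-z_j,\ z+(\eta\alpha-z_j)\mathbf e_j\big).$$

If $f_j(a)=(v_0,v)$, then $\alpha=v_j/\eta$ and $z_j=1+|v_j|/\eta-v_0$, while the other coordinates are unchanged. So $f_j$ is a homeomorphism, and we may take $\Lambda=\sqrt3$ and $L=\sqrt3/\eta$.

Since $d-1\ge\eta^{-2}$, averaging over $j$ gives

$$\operatorname{avg}_j|f_j(a)-g(a)|^2\le\frac{3|z|^2}{d-1}+2\eta^2\alpha^2\le3\eta^2|g(a)|^2.$$

Minkowski's inequality then gives

$$\operatorname{avg}_j|f_j(a)|^2\ge(1-\sqrt3\eta)^2|g(a)|^2\ge\tfrac14|g(a)|^2.$$

Take expectations over $a$. Since $1\le\mathbb E|g(a)|^2<\infty$, we obtain $C\ge1/(12\eta^2)=\kappa^2/108$. ∎

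**Proof of Lemma 4.7.** Call $G\subseteq\mathcal M$ a majority if $w(G)>\frac12$. Define the continuous functions

$$q_M=\min_{G\text{ a majority}}\ \max_{M'\in G}|z_M-z_{M'}|,\qquad q=\min_Mq_M.$$

If $q>0$, let $m$ be the average of the $z_M$ with weights proportional to $(2q-q_M)_+$. If $q=0$, a unique point carries a majority, and we let $m$ be that point. In both cases $m$ is a convex combination of points $z_M$ with $q_M\le2q$.

Suppose a majority lies within distance $r$ of some point $z$. Then $q\le2r$. If $q_M\le2q$, a majority lies within $4r$ of $z_M$. Any two majorities intersect, so $|z_M-z|\le5r$. Hence $|m-z|\le5r$.

This proves continuity where $q=0$, and continuity elsewhere is clear. Since $\mathcal M$ is finite, it also shows that $\{M:|z_M-z|<|m-z|/5\}$ is not a majority. ∎

**Proof of Theorem 4.8.** Rescale effects so that $\sigma=1$. Fix an episode $k$ and condition on everything before it. Along that episode, set

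$$e_t=|g_k(s_t,a_t)-f^*(s_t,a_t)|,\qquad\Delta_{M,t}=f_M(s_t,a_t)-f^*(s_t,a_t).$$

We compare the total tracking error, the total prediction error, and the total error of each model:

$$X=\sum_t|f^*(s_t,a_t)-y_t|^2,\qquad W=\sum_te_t^2,\qquad S_M=\sum_t|\Delta_{M,t}|^2.$$

Write $x\wedge1=\min\{x,1\}$.

*Step 1: $h^2(P_{\pi_k},Q_\Gamma)\le\frac52\,\mathbb E[X\wedge1]$.*

Let $\tau$ be the first step at which the partial sum defining $X$ exceeds $1$, with $\tau=T+1$ if there is none. Whether $\tau=t$ is determined before $v_t$ is drawn.

Consider three laws of $(s_t,y_t,a_t,v_t,s_{t+1})_{t\le T}$ that differ only in the conditional mean of $v_t$. Under $P$ it is $f^*(s_t,a_t)$. Under $Q$ it is $y_t$. Under $P'$ it is $f^*(s_t,a_t)$ for $t<\tau$ and $y_t$ for $t\ge\tau$. The state marginals of $P$ and $Q$ are $P_{\pi_k}$ and $Q_\Gamma$.

The laws $P$ and $P'$ agree until $v_\tau$ is drawn. Thus $h^2(P,P')\le P(X>1)\le\mathbb E[X\wedge1]$. The same agreement and the chain rule give

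$$h^2(P',Q)\le\tfrac12\mathrm{KL}(P'\|Q)=\tfrac14\,\mathbb E_P\sum_{t<\tau}|f^*(s_t,a_t)-y_t|^2\le\tfrac14\,\mathbb E[X\wedge1].$$

Now use $h^2(P,Q)\le2h^2(P,P')+2h^2(P',Q)$ and pass to state marginals.

*Step 2: $\mathbb E[X\wedge1]\le4\,\mathbb E[W\wedge1]$.*

By Lemma 4.7, $g_k(s,\cdot)$ is continuous, so Theorem 4.5 applies. If the episode has no probe, then $X=W$. The decision to probe precedes the draw of the action. At the first probe, we therefore have $e_t\ge1$ with conditional probability at least $\frac13$. Hence

$$\Pr(\text{the episode has a probe})\le3\Pr(W\ge1)\le3\,\mathbb E[W\wedge1],\tag{5}$$

and the claim follows.

*Step 3: $W\wedge1\le50\sum_Mw_k(M)(S_M\wedge1)$ on every trajectory.*

Assume $W>0$, and let $Y_M=\sum_te_t^2\,\mathbf 1\{|\Delta_{M,t}|\ge e_t/5\}$. Then $Y_M\le W$ and $Y_M\le25S_M$. Lemma 4.7 with $z=f^*(s_t,a_t)$ gives $\sum_Mw_k(M)Y_M\ge W/2$. By concavity of $x\mapsto x\wedge1$,

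$$25(S_M\wedge1)\ge Y_M\wedge1\ge\frac{Y_M}W\,(W\wedge1).$$

Average over $M$ with weights $w_k$.

*Step 4: model errors reduce the model's weight.*

The update factor of $M$, divided by that of $M^*$, is

$$\ell_M=\exp\Big(\tfrac12\sum_t\langle\Delta_{M,t},\xi_t\rangle-\tfrac14S_M\Big).$$

Each $\Delta_{M,t}$ is determined before $\xi_t$. Successive Gaussian integration gives $\mathbb E\,\ell_M^2=1$ and $\mathbb E[\ell_Me^{S_M/8}]=1$. Put $\beta_M=1-\mathbb E\,\ell_M$. These identities imply

$$\mathbb E(1-\ell_M)^2=2\beta_M,\qquad\mathbb E[\ell_MS_M]\le8\,\mathbb E[\ell_M(e^{S_M/8}-1)]=8\beta_M.$$

Considering the cases $\ell_M\ge\frac12$ and $\ell_M<\frac12$ shows that $S_M\wedge1\le2\ell_MS_M+4(1-\ell_M)^2$. Therefore

$$\mathbb E[S_M\wedge1]\le24\beta_M.$$

*Step 5: summing over episodes.*

Let $\gamma_k=\sum_Mw_k(M)\beta_M\ge0$. This quantity is determined by the history before episode $k$. Steps 1–4 give

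$$h^2(P_{\pi_k},Q_\Gamma)\le\tfrac52\cdot4\cdot50\cdot24\,\gamma_k=12000\,\gamma_k.\tag{6}$$

Put $Z_k=1/w_k(M^*)$. The update gives $Z_{k+1}=Z_k\sum_Mw_k(M)\ell_M$, so

$$\mathbb E[Z_{k+1}\mid\text{past}]=Z_k(1-\gamma_k)\le Z_ke^{-\gamma_k}.$$

Thus $Z_{K+1}\exp(\sum_{k\le K}\gamma_k)$ is a supermartingale. Since $Z_1=|\mathcal M|$ and $Z_{K+1}\ge1$, monotone convergence yields

$$\mathbb E\exp\Big(\sum_{k=1}^\infty\gamma_k\Big)\le|\mathcal M|.\tag{7}$$

Markov's inequality and (6) prove (3). By (5) and Steps 3–4, episode $k$ has a probe with conditional probability at most $3600\gamma_k$. Jensen's inequality applied to (7) gives $\mathbb E\sum_k\gamma_k\le\log|\mathcal M|$, which proves the claim about probes.

*Step 6: the demonstrations.*

This is the standard maximum likelihood argument [8, 14]. The initial distribution and $\Psi$ are common to all $Q_\Gamma$, so line 1 maximizes the trajectory likelihood over a class containing $\Gamma^*$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\Gamma$ scores at least as well as $\Gamma^*$ with probability at most $(1-h^2(Q_\Gamma,Q_{\Gamma^*}))^n$. By a union bound, with probability at least $1-\delta$ the fitted model satisfies

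$$h^2(Q_\Gamma,P_{\pi^*})\le\frac{\log(|\Pi||\mathcal M|/\delta)}n.$$

Apply (3) conditionally on the demonstrations. Convexity of $h^2$ and the triangle inequality give (4). ∎

**Proof of Corollary 4.9.** Let $\mathbb P$ and $\mathbb P^\circ$ be the laws of the first $K$ episodes under $f^*$ and $f_{M^\circ}$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le KT\omega^2/(2\sigma^2)$.

Define $\gamma_k^\circ$ and $P^\circ_{\pi_k}$ as functions of the history, using the dynamics $f_{M^\circ}$. They satisfy (6) for every history, and (7) under those dynamics. The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}F\le\log\mathbb E_{\mathbb P^\circ}e^F+\mathrm{KL}(\mathbb P\|\mathbb P^\circ)$ gives

$$\mathbb E_{\mathbb P}\sum_{k\le K}\gamma_k^\circ\le\log|\mathcal M|+\frac{KT\omega^2}{2\sigma^2}.$$

Also $h^2(P_{\pi_k},P^\circ_{\pi_k})\le T\omega^2/(4\sigma^2)$. Combine these bounds with (6), the triangle inequality and convexity. ∎

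**Proof of Theorem 4.10.** We use Assouad's argument. Let $\sigma=1$, let $s$ be uniform on $\{1,\dots,N\}$, and put $c^2=N/(4K)$. For $\theta\in\{\pm1\}^N$, let $f_\theta(s,a)=a+c\theta_s$ and $\pi^*(s)=-c\theta_s$. The law of the demonstrations does not depend on $\theta$.

For an output policy, let $\nu_s$ be the law of $a+\xi$ at $s$. Its error is

$$\frac1N\sum_sh^2\big(\nu_s,\mathcal N(-c\theta_s,1)\big).$$

By the triangle inequality, the two values of the $s$th summand for $\theta_s=\pm1$ add up to at least $\frac12(1-e^{-c^2/2})$.

Flipping $\theta_s$ changes the law of the data by KL divergence $(K/N)\cdot2c^2=\frac12$. By Pinsker's inequality, the two laws have common mass at least $\frac12$. For uniform $\theta$, each summand therefore has expectation at least $\frac18(1-e^{-c^2/2})$. ∎

The last two proofs use the following bound. For fixed $z\in\mathbb R^m$, $0<c\le\frac12$, and $\theta$ uniform on $\Theta_m$ or on the unit sphere,

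$$\Pr(\langle z,\theta\rangle>c|z|)\le e^{-c^2m/2}.\tag{8}$$

This is Hoeffding's inequality in the first case and the spherical cap bound [17, Lemma 2.2] in the second.

**Proof of Theorem 5.1.** The map $M_u$ preserves $v_\perp$. Along each line parallel to $u$, it is piecewise linear with slopes in $\{\frac12,1,9\}$, so it is a bijection. The function $\phi_u$ is $8\sqrt2$-Lipschitz, which gives $L\le13$. For $a=M_u(v)$ and $a'=M_u(v')$, we have

$$|v_u-v'_u|\le2|a_u-a'_u|+16|a_\perp-a'_\perp|.$$

Hence $f_u=M_u^{-1}$ is Lipschitz with constant $\sqrt{261}<17$. Outside $C_u=\{\phi_u>0\}$, we have $f_u(a)=a$.

Suppose $a=(\alpha,z)\in C_u$ and $|a|\ge\frac14$. Then $|a_\perp|<\frac18\le|a|/2$, so $|a_u|>\frac{\sqrt3}2|a|>\frac18$. Membership in $C_u$ requires $a_u>-\frac18$, so $a_u$ is positive. It follows that

$$\langle z,\theta\rangle=\sqrt2\,a_u-\alpha>\big(\sqrt{3/2}-1\big)|a|>|z|/5.$$

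By (8), for uniform $\theta$ and every fixed $a$ with $|a|\ge\frac14$,

$$\Pr(a\in C_u)\le e^{-(d-1)/50}.\tag{9}$$

Now run the learner with the identity as its dynamics. The demonstrations do not depend on $\theta$, so neither does this run. Every label has first coordinate $1/\sqrt2$, so $|\bar a|\ge1/\sqrt2-\frac15>\frac12$. The event $|\bar a+\lambda\zeta|<\frac14$ thus requires the angle between $\zeta$ and $-\bar a$ to be less than $30^\circ$. By (8) with $c=\frac12$, this has probability at most $e^{-d/8}$.

By (9) and a union bound, except with probability $2Ke^{-(d-1)/50}$, all $K$ actions have norm at least $\frac14$ and lie outside $C_u$. On that event, the run under $f_u$ with the same randomness is identical, and all its mean effects have norm at least $\frac14$. Some fixed $\theta$ attains this averaged bound.

Finally, draw $m=\lfloor e^{(d-1)/100}\rfloor$ directions independently. By (9), the probability that $u_i\in C_{u_j}$ for some $i\ne j$ is at most $m(m-1)e^{-(d-1)/50}<1$. A draw with no such pair proves the last claim. ∎

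**Proof of Theorem 5.2.** Draw the $\theta_s$ independently and uniformly. The unlabeled demonstrations are independent of them. The total variation error is the average over $s$ of the error conditional on starting at $s$.

Fix $s$, and condition on no labeled demonstration starting there. This event has probability at least $1-n_0/N$ and is independent of the parameters.

Consider a reference run in which the dynamics at $s$ are replaced by $a\mapsto(a,0)$. After training, draw one more action at $s$ from the output policy. This run takes at most $K+1$ actions at $s$, and it is independent of $\theta_s$. By (8) with $c=\frac12$, they all satisfy $\psi_{\theta_s}(a)=0$, except with probability $(K+1)e^{-d/8}$. When they do, the true run with the same randomness is identical.

Let $A$ be the event that the last coordinate of the effect exceeds $r/2$. Averaged over the parameters and the training, the output policy at $s$ gives $A$ probability at most

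$$\Pr\big(\mathcal N(0,\sigma^2)>r/2\big)+(K+1)e^{-d/8}.$$

The expert gives it probability $\Pr(\mathcal N(r,\sigma^2)>r/2)$. The two Gaussian probabilities differ by exactly $\epsilon_0$. The conditional expected error at $s$ is therefore at least $\epsilon_0-(K+1)e^{-d/8}$. Remove the conditioning, average over $s$, and choose parameters that attain the average. ∎
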